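\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newcommand{\ulim}{\operatorname{lim}_{\mathcal U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cont}{\mathfrak c}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{axiom}{Axiom}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Subgame-Perfect Equilibria in Deterministic Continuous-Time Games with Continuous Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study deterministic continuous-time games with finitely many players and compact metric action sets.
We construct one strategy space, independent of the payoffs, in which every strategy tuple has exactly one consistent history in every subgame.
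We prove that this space contains an exact pure subgame-perfect equilibrium whenever payoffs are continuous in the topology of relaxed controls, as in Lipschitz differential games.
If the players' actions also enter separably, the equilibrium outcomes are precisely the limits of approximate equilibrium outcomes in discrete time.
Histories are measurable for a fixed extension of Lebesgue measure; Borel histories suffice for control-affine games with convex Euclidean action sets.
The construction uses the axiom of choice, and we show that nonmeasurable strategies are unavoidable once open-loop and grid strategies are allowed.
\end{abstract}

\noindent\textbf{Keywords:} continuous-time game; differential game; strategy space; consistent history; existence of subgame-perfect equilibrium

\noindent\textbf{JEL classification codes:} C72; C73

\newpage
\section{Introduction}\label{sec:introduction}

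When time is continuous, a tuple of history-dependent strategies can be consistent with many paths of play or with none.
A game is therefore defined only after the strategies have been restricted.
Call a strategy space \emph{well-posed} if each of its tuples has exactly one consistent history in each subgame.

Well-posed spaces are known.
\citet{Bergin1993} require a player to keep an action for a short while (inertiality).
\citet{Kamada2023} require that a strategy can be followed against any behavior of the others (traceability) and that it makes finitely many moves in bounded time (frictionality).
\citet{Kawamori2022} subsumes both approaches, in deterministic games, under three axioms.
These are traceability, well-orderedness of the intervals on which a player's action is constant, and \emph{initial uniqueness}, which says that the past determines a player's path in the immediate future.
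He asks whether some natural weaker axioms still give a well-posed space.

The reason to want weaker axioms is that these ones exclude equilibria.
Let two players each move a point along a line with velocity in $[0,1]$, starting from the same place.
Player 1 minimizes the largest distance between the points, and player 2 maximizes it.
Player 1 can make the distance arbitrarily small, so in equilibrium he must track player 2 exactly.
Initial uniqueness forbids this, and the game has no Nash equilibrium in Kawamori's space.
A space that also serves the game with the roles reversed must allow both players to track.
But two players who simply copy each other are consistent with every common path.
Well-posedness and existence of equilibrium thus appear to conflict.

This paper shows that they are compatible.
For finitely many players with compact metric action sets, we weaken Kawamori's axioms to two axioms that do not mention payoffs.
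The resulting space is well-posed (Theorem \ref{thm:wellposed}).
It contains an exact subgame-perfect equilibrium in pure strategies for all payoffs that are continuous in the topology of relaxed controls (Theorem \ref{thm:existence}).
This covers discounted repeated games and $n$-player nonzero-sum differential games with bounded Lipschitz dynamics, and no Isaacs condition is needed.
When the players' actions also enter separably, the equilibrium outcomes are exactly the limits of approximate subgame-perfect outcomes of discrete-time games.
In that case no well-posed space containing the open-loop strategies has any further equilibrium outcome (Theorem \ref{thm:characterization}).

The construction rests on the germ of a path just after a time $t$.
The germ can hold infinitely much information, and it is known to everyone at every time later than $t$.
We read the players' germs as a transcript of plays of finer and finer discrete-time games.
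The reading is arranged so that, just after $t$, the actual path is the limit of these plays, whatever the actual path is.
Every deviation is then a limit of discrete-time deviations, and it can be punished without delay.
Because a transcript is written one letter at a time, instantaneous reactions are never circular.

The space is not constructive.
Its strategies may react without delay, may respond to actions taken on null sets of times, and may be nonmeasurable functions of the past.
Proposition \ref{prop:necessity} shows that all three features occur in every well-posed space that contains the open-loop and grid strategies and has Nash equilibria in three explicit zero-sum games.
In general we also extend Lebesgue measure on the time axis, so that infinitely fast switching is a history.
For control-affine games with convex Euclidean action sets, this is unnecessary.
Chance moves and discontinuous payoffs, such as those of timing games, are outside our scope.

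Section \ref{sec:model} sets up the games, and Section \ref{sec:results} states the axioms and theorems.
Section \ref{sec:literature} compares them with earlier work, and Section \ref{sec:conclusion} lists what remains open.
All proofs are in the Appendix.

\section{Model}\label{sec:model}

A game has the following components.
\begin{itemize}
\item
$N=\{1,\dots,n\}$ is the set of players.
\item
$T=[0,1)$ is the set of times.
It carries a probability measure $\mu$ on a $\sigma$-algebra $\mathcal F$.
The Borel sets belong to $\mathcal F$, and $\mu$ agrees with Lebesgue measure $\lambda$ on them.
``Almost everywhere'' (a.e.) refers to $\mu$.
\item
$A_i$, the action set of player $i$, is a compact metric space with at least two points.
Let $A:=\prod_i A_i$.
\item
$H_i$, the set of paths of player $i$, consists of all $\mathcal F$-measurable maps $T\to A_i$.
Let $H:=\prod_i H_i$ be the set of histories.
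Histories that are equal a.e.\ are not identified.
\item
$u_i:H\to\mathbb R$ is the payoff function of player $i$.
\end{itemize}

Given a continuous map $\varphi$ from $A$ to a separable Hilbert space $E$, we use the following notation.
\begin{itemize}
\item
$Z_h(t):=\int_{[0,t)}\varphi(h(s))\,d\mu(s)$, $t\in[0,1]$, is the \emph{cumulative path} of $h\in H$.
\item
$\mathcal Z$ is the set of maps $Z:[0,1]\to E$ with $Z(0)=0$ whose difference quotients lie in the closed convex hull of $\varphi(A)$.
It contains every $Z_h$, and it is compact in the supremum norm by the Arzel\`a--Ascoli theorem.
\item
$M:=\max_{a\in A}\|\varphi(a)\|$.
Every member of $\mathcal Z$ is $M$-Lipschitz.
\end{itemize}

\begin{definition}\label{def:continuous}
The payoffs are \emph{continuous} if, for some such $\varphi$, there are continuous functions $U_i:\mathcal Z\to\mathbb R$ with $u_i(h)=U_i(Z_h)$ for all $i$ and $h$.
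Continuous payoffs are \emph{separable} if $E=\bigoplus_i E_i$ and $\varphi(a)=(\varphi_i(a_i))_{i\in N}$.
They are \emph{affine} if every $A_i$ is a convex subset of a Euclidean space and $\varphi$ is the identity.
\end{definition}

The last two terms restrict only $\varphi$, and the functions $U_i$ remain arbitrary.
To see what the definition covers, take $\varphi=(2^{-m}\chi_m)_{m\ge1}$ with $(\chi_m)$ dense in the unit ball of $C(A)$.
Then $\mathcal Z$ is the space of relaxed controls with its usual weak topology \citep{Warga1972}.
Consider a differential game
\[
q(t)=q_0+\int_{[0,t)}F(s,q(s),h(s))\,d\mu(s),\qquad
u_i(h)=\int_T \ell_i(s,q(s),h(s))\,d\mu(s)+\Psi_i(q),
\]
where $F$, $\ell_i$ and the functional $\Psi_i$ are continuous, and $F$ is bounded and uniformly Lipschitz in the state.
Its payoffs are continuous.
They are separable if $F$ and each $\ell_i$ are sums of terms that each involve the action of only one player.
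They are affine if the action sets are convex and Euclidean, and $F$ and each $\ell_i$ are affine in the actions.
A repeated game on $[0,\infty)$ with discount rate $r$ takes this form after the time change $t\mapsto1-e^{-rt}$.

Strategies and subgames are as in \citet{Kawamori2022}.
\begin{itemize}
\item
A \emph{strategy} of player $i$ is a map $\sigma_i:T\times H\to A_i$ such that $\sigma_i(t,h)$ depends on $h$ only through its restriction to $[0,t)$.
\item
A history $h$ is \emph{$t$-consistent} with $\sigma_i$ if $h_i(s)=\sigma_i(s,h)$ for all $s\in[t,1)$.
It is $t$-consistent with several strategies if it is $t$-consistent with each.
\item
A strategy is \emph{open-loop} if $\sigma_i(t,h)=x(t)$ for a fixed $x\in H_i$.
\item
The \emph{$k$-cells} are the intervals $[l/k,(l+1)/k)$, $0\le l<k$.
A \emph{grid strategy} is one that, for some $k$, prescribes throughout each $k$-cell a single action that is determined by the history before that cell.
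\end{itemize}

\begin{definition}\label{def:equilibrium}
A product $S=\prod_iS_i$ of sets of strategies is \emph{well-posed} if, for all $\sigma\in S$, $t\in T$ and $h\in H$, exactly one history equals $h$ on $[0,t)$ and is $t$-consistent with $\sigma$.
Denote that history by $o(\sigma;t,h)$, and by $o(\sigma)$ when $t=0$.
A tuple $\sigma\in S$ is a \emph{subgame-perfect equilibrium} of $S$ if
\[
u_i\bigl(o(\sigma_i',\sigma_{-i};t,h)\bigr)\le u_i\bigl(o(\sigma;t,h)\bigr)
\]
for all $i$, $\sigma_i'\in S_i$, $t$ and $h$.
It is a \emph{Nash equilibrium} if this holds for $t=0$.
\end{definition}

If $S$ contains the open-loop strategies, then every history that is $t$-consistent with $\sigma_{-i}$ is the outcome of an open-loop deviation at $t$.
An equilibrium of $S$ is then also immune to deviations outside $S$, whichever consistent history they produce.

The discrete-time versions of the game are described as follows.
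\begin{itemize}
\item
$H_i^k$ is the set of paths in $H_i$ that are constant on each $k$-cell, and $H^k:=\prod_iH_i^k$.
\item
$\Gamma_k$ is the perfect-information game in which, for one $k$-cell after another, players $1,\dots,n$ choose their actions in this order.
Its plays are the members of $H^k$, and its payoffs are the $u_i$.
\item
For $d\in\{0,1/k,\dots,(k-1)/k\}$, a play is \emph{$d$-consistent} with a pure strategy $\tau_i$ of $\Gamma_k$ if player $i$ follows $\tau_i$ in all cells from $d$ on.
\item
A pure strategy tuple $\tau$ is an \emph{$\varepsilon$-equilibrium} of $\Gamma_k$ if $u_i(x')\le u_i(x)+\varepsilon$ for all $i$ and $d$, every play $x$ that is $d$-consistent with $\tau$, and every play $x'$ that equals $x$ on $[0,d)$ and is $d$-consistent with $\tau_{-i}$.
\item
The tuple $\tau$ is \emph{simultaneous} if no player's action depends on moves made in the same cell.
Simultaneous $\varepsilon$-equilibria are the pure subgame-perfect $\varepsilon$-equilibria of the simultaneous-move game on the $k$-cells.
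\end{itemize}

\section{Results}\label{sec:results}

Fix a free ultrafilter $\mathcal U$ on the positive integers, and write $\ulim$ for the limit in $k$ along $\mathcal U$.
Let $Y_i:=\prod_{k\ge1}H_i^k$ and $Y:=\prod_iY_i$.
A member $y=(y^k)_{k\ge1}$ of $Y$ lists one play of each game $\Gamma_k$, and we call it a \emph{transcript}.
Let $\cont$ be the cardinality of the continuum.

Lemma \ref{lem:limit} says that every transcript has a limit history, that the limit can be taken player by player, and that every history is a.e.\ such a limit.

\begin{lemma}\label{lem:limit}
One can choose $(\mathcal F,\mu)$ with $|\mathcal F|=\cont$, and maps $L_i:Y_i\to H_i$, so that the following hold, where $Ly:=(L_iy_i)_{i\in N}$.
\begin{enumerate}[(a)]
\item $L_iy_i$ is unchanged when $y_i^k$ is changed for a set of $k$ outside $\mathcal U$.
\item Every path in $H_i$ equals $L_iy_i$ a.e.\ for some $y_i\in Y_i$.
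\item $Z_{Ly}=\ulim Z_{y^k}$ for every $y\in Y$ and every continuous $\varphi$.
\end{enumerate}
If every $A_i$ is a convex subset of a Euclidean space and (c) is required only for the identity map $\varphi$, one can take Lebesgue measure on the Borel sets.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:limit}.
\end{proof}

Fix such $(\mathcal F,\mu)$ and $L$.
Everything below also holds in the Borel version of Lemma \ref{lem:limit}, with the same proofs, provided that the payoffs are affine.

Two paths have the same \emph{germ} at $t$ if they are equal at every point of some nonempty interval $(t,s)$.
Lemma \ref{lem:code} says that germs can be identified with transcripts in a way that respects limits.

\begin{lemma}\label{lem:code}
For all $i\in N$ and $t\in T$, there is a surjection $c_i^t:H_i\to Y_i$ such that
\begin{enumerate}[(a)]
\item $c_i^t(x)=c_i^t(x')$ if and only if $x$ and $x'$ have the same germ at $t$, and
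\item every $x\in H_i$ equals $L_ic_i^t(x)$ a.e.\ on some nonempty interval $(t,s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:code}.
\end{proof}

Fix these maps, and let $c^t(h):=(c_i^t(h_i))_{i\in N}\in Y$.
We regard a transcript $y$ as an infinite word.
Its \emph{positions} are the triples $(k,l,i)$ with $k\ge1$, $0\le l<k$ and $i\in N$, in lexicographic order.
Position $(k,l,i)$ \emph{belongs to} player $i$, and the \emph{letter} there is $y_i^k(l/k)$.
Each position has finitely many predecessors.

Axiom \ref{ax:trace} asks that a strategy can be followed from any past against any paths of the other players.
It is the traceability of \citet{Kamada2023}.

\begin{axiom}\label{ax:trace}
For all $t\in T$ and $h\in H$, some $g\in H$ equals $h$ on $[0,t)$, satisfies $g_{-i}=h_{-i}$, and is $t$-consistent with $\sigma_i$.
\end{axiom}

Initial uniqueness asks that the past determine a player's whole germ.
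Axiom \ref{ax:sequential}, which is new, asks only that each of the player's letters be determined by the past, the present and the earlier letters.

\begin{axiom}\label{ax:sequential}
Let $t\in T$, and let $h,g\in H$ be $t$-consistent with $\sigma_i$ and equal on $[0,t]$.
If $c^t(h)\ne c^t(g)$, then the first position at which they differ does not belong to player $i$.
\end{axiom}

Let $\Sigma_i^*$ be the set of strategies of player $i$ that satisfy both axioms, and let $\Sigma^*:=\prod_i\Sigma_i^*$.
This space does not depend on the payoffs.
Theorem \ref{thm:wellposed} says that it defines a game.

\begin{theorem}\label{thm:wellposed}
$\Sigma^*$ is well-posed.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:wellposed}.
\end{proof}

Theorem \ref{thm:existence} is the main result.
It says that this one space has an exact equilibrium for all continuous payoffs.

\begin{theorem}\label{thm:existence}
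Suppose that the payoffs are continuous.
Then $\Sigma^*$ has a subgame-perfect equilibrium.
Moreover, if for each $k$ the game $\Gamma_k$ has an $\varepsilon_k$-equilibrium with play $\bar x^k$, and $\ulim\varepsilon_k=0$, then $\Sigma^*$ has a subgame-perfect equilibrium $\sigma$ with $Z_{o(\sigma)}=\ulim Z_{\bar x^k}$.
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:existence}.
\end{proof}

The order of the players is built into $\Sigma^*$, and it can matter.
In repeated matching pennies, for example, the equilibrium of Theorem \ref{thm:existence} lets player 2 win at almost every time.
Theorem \ref{thm:characterization} says that, for separable payoffs, the equilibrium outcomes depend neither on this order nor on the choices made in Lemmas \ref{lem:limit} and \ref{lem:code}.

\begin{theorem}\label{thm:characterization}
Suppose that the payoffs are continuous and separable.
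For $Z\in\mathcal Z$, the following are equivalent.
\begin{enumerate}[(a)]
\item $Z=Z_{o(\sigma)}$ for a subgame-perfect equilibrium $\sigma$ of $\Sigma^*$.
\item $Z=Z_{o(\sigma)}$ for a subgame-perfect equilibrium $\sigma$ of some well-posed space that contains the open-loop strategies.
\item Each $\Gamma_k$ has a simultaneous $\varepsilon_k$-equilibrium with play $x^k$, where $\varepsilon_k\to0$ and $Z_{x^k}\to Z$.
\item For infinitely many $k$, $\Gamma_k$ has an $\varepsilon_k$-equilibrium with play $x^k$, where $\varepsilon_k\to0$ and $Z_{x^k}\to Z$ along these $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix \ref{app:characterization}.
\end{proof}

\section{Relationship with literature}\label{sec:literature}

Besides traceability, \citet{Kawamori2022} imposes two conditions on $\sigma_i$ at every $t$.
\emph{Well-orderedness} requires that, in each history that is $t$-consistent with $\sigma_i$, the maximal subintervals of $[t,1)$ on which player $i$'s action is constant be well-ordered.
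\emph{Initial uniqueness} requires that two such histories with the same past before $t$ give player $i$ the same path on some nonempty interval $[t,s)$.
His Propositions 2 and 3 show that his axioms admit the inertial strategies and the traceable frictional strategies.
Proposition \ref{prop:weaker} says that none of these strategies is lost in $\Sigma^*$.

\begin{proposition}\label{prop:weaker}
Every traceable strategy with initial uniqueness belongs to $\Sigma_i^*$.
This includes the open-loop strategies and the grid strategies.
It also includes the restriction to $T\times H$ of any strategy that satisfies Kawamori's three axioms on the set $A^T$ of all maps $T\to A$.
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:weaker}.
\end{proof}

We next ask whether a tamer enlargement of Kawamori's space could have equilibria.
Let $n=2$ and $A_1=A_2=[0,1]$.
For $m\ge0$, let $\alpha_m$ and $\beta_m$ be the averages of $h_1$ and $h_2$ over $I_m:=[2^{-m-1},2^{-m})$.
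Define
\[
\Delta(h):=\max_{0\le t\le1}\Bigl|\int_{[0,t)}(h_1-h_2)\,d\mu\Bigr|,\qquad
\Theta(h):=\sum_{m\ge0}2^{-m}\dist\bigl(\alpha_m-\alpha_{m+1}-\tfrac12\beta_{m+1},\,\mathbb Z\bigr).
\]
Let $G_1$, $G_2$ and $G_3$ be the zero-sum games with $u_1=-\Delta$, $u_2=-\Delta$ and $u_1=-\Theta$, respectively.
All three have affine payoffs, so Theorem \ref{thm:existence} applies to them even with Borel histories.
Proposition \ref{prop:necessity} says that these games already force the unusual features of $\Sigma^*$.

\begin{proposition}\label{prop:necessity}
Let $(\mathcal F,\mu)$ be any pair allowed in Section \ref{sec:model}, and let $S$ be a well-posed space that contains the grid strategies.
\begin{enumerate}[(a)]
\item If $i\in\{1,2\}$ and $\sigma\in S$ is a Nash equilibrium for $G_i$, then $\sigma_i$ violates initial uniqueness.
\item If $S$ has a Nash equilibrium for $G_1$ and one for $G_2$, then some strategy in $S_1\cup S_2$ prescribes different actions after two pasts that are equal a.e.
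\item Suppose that $S$ also contains the open-loop strategies and that $\sigma\in S$ is a Nash equilibrium for $G_3$.
For a binary sequence $b=(b_m)_{m\ge0}$, let $\alpha_0(b)$ be player 1's average action on $I_0$ when he uses $\sigma_1$ and player 2 plays $0$ at time $0$ and $b_m$ on each $I_m$.
Then $b\mapsto\alpha_0(b)$ is not measurable for the completed fair coin-tossing measure.
\end{enumerate}
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:necessity}.
\end{proof}

By (a), $G_1$ has no Nash equilibrium under inertiality or under Kawamori's axioms.
By (c) and the model of \citet{Solovay1970}, in which all sets of reals are measurable, dependent choice cannot replace the axiom of choice in our results, provided that an inaccessible cardinal is consistent.
The game $G_3$ adapts the equation of \citet{Tsirelson1975}.

\citet{Simon1989} define the outcome of a strategy tuple as the limit of its outcomes on fine grids, for a class of strategies that makes the limit exist.
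\citet{Bergin1993} similarly complete their inertial strategies by adding limits.
Proposition \ref{prop:grid} says that in $\Sigma^*$ the limit along $\mathcal U$ of arbitrary discrete-time strategies is realized, player by player, as a consistent history.

\begin{proposition}\label{prop:grid}
For each $i$, there is a map that sends each sequence $(\tau_i^k)_{k\ge1}$ of pure strategies of the games $\Gamma_k$ to a strategy $\sigma_i\in\Sigma_i^*$, with the following property.
If $x^k$ is the play of $\tau^k$ and $x=(x^k)_{k\ge1}$, then $o(\sigma)=Lx$ a.e.
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:grid}.
\end{proof}

Links between exact equilibria of a limit game and approximate equilibria of nearby games go back to \citet{Fudenberg1986} and \citet{Simon1989}.
\citet{Stinchcombe1992} and \citet{AlosFerrer2015} obtain unique outcomes for histories built from separate moves, whereas $\Sigma^*$ allows every measurable path.
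\citet{Rapsch2025} treats instantaneous reactions by extending the time axis, which we leave unchanged.
\citet{Khan2026} obtain Nash equilibria of all bounded games in finitely additive mixed strategies; our equilibria are pure and subgame-perfect.

In differential games, the nonanticipative strategies of \citet{Elliott1972} react without delay, but two of them need not have a common play; see also \citet{Bollobas2012}.
Nash equilibrium payoffs sustained by threats are studied by \citet{Kleimenov1993} and \citet{Buckdahn2004}.
The existence result closest to ours is that of \citet{Averboukh2013}.
For two players with separated dynamics and terminal payoffs, he constructs stepwise strategies that satisfy the equilibrium inequalities from every position in a compact set, in the limit as the time step vanishes.
Theorem \ref{thm:existence} allows any finite number of players and nonseparated dynamics, and its inequalities hold exactly, for consistent histories, after every past.

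Three of our tools are borrowed.
Lemma \ref{lem:limit} transplants the measure of \citet{Loeb1975} to $[0,1)$.
Large extensions of Lebesgue measure go back to \citet{Kakutani1944}, and \citet{Sagara2016} uses rich measure spaces to purify relaxed controls.
The forecasts in Appendix \ref{app:lemmas}, which are revised only at a well-ordered set of times, follow an idea of \citet{Hardin2008}.
The step from (b) to (c) in Theorem \ref{thm:characterization} uses the guide method of \citet{Krasovskii1988}, as \citet{Averboukh2013} does.

\section{Conclusion}\label{sec:conclusion}

For finitely many players with compact metric action sets, one payoff-independent weakening of Kawamori's axioms keeps outcomes unique and yields exact pure subgame-perfect equilibria for all payoffs that are continuous in the sense of Definition \ref{def:continuous}.
Axiom \ref{ax:sequential} depends on a nonconstructive coding, so it may not be natural in the sense that he intended.
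Proposition \ref{prop:necessity} shows that some nonconstructive element is needed if equilibria are to exist.

We do not know whether, for nonseparable payoffs, every equilibrium outcome of $\Sigma^*$ is a limit of approximate equilibrium outcomes of the games $\Gamma_k$.
The extension to games with chance moves is also open.

\newpage
\appendix
\section*{Appendix}

A statement holds for \emph{most} $k$ if the set of $k$ for which it holds belongs to $\mathcal U$.
We use repeatedly that a well-ordered set of real numbers is countable.

\section{Lemmas}\label{app:lemmas}

The first lemma passes from short intervals to the whole future.
It plays the role of the supremum argument in the existence proof of \citet{Kawamori2022}.

\begin{lemma}\label{lem:continuation}
Let $J\subset N$, and let $\sigma_i$ be a strategy for each $i\in J$.
Suppose that for all $t\in T$ and $h\in H$ there are $t'\in(t,1]$ and $g\in H$ such that
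\[
g=h\text{ on }[0,t),\qquad g_j=h_j\ \ (j\notin J),\qquad g_i(s)=\sigma_i(s,g)\ \ (i\in J,\ t\le s<t').
\]
Then for all $t$ and $h$ this can be achieved with $t'=1$.
\end{lemma}
\begin{proof}
Start from $(s_0,g_0):=(t,h)$.
While $s_\xi<1$, apply the hypothesis to $(s_\xi,g_\xi)$ to obtain $(s_{\xi+1},g_{\xi+1})$.
At a countable limit ordinal $\xi$, let $s_\xi:=\sup_{\eta<\xi}s_\eta$.
Let $g_\xi$ equal $g_\eta$ on $[0,s_\eta)$ for each $\eta<\xi$, and equal $h$ on $[s_\xi,1)$.
This history is measurable because it has countably many measurable pieces.
The equation $g_i(s)=\sigma_i(s,g)$ involves $g$ only on $[0,s]$, so later steps preserve it.
The $s_\xi$ increase strictly, and hence they reach $1$ at a countable ordinal.
\end{proof}

The second lemma turns a way of writing letters into a strategy.
It needs a decomposition of histories into phases.

For $t\in T$ and $y\in Y$, fix a history $R(t,y)$ such that
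\[
c^t(R(t,y))=y,\qquad R(t,y)=Ly\ \text{ a.e.\ on }(t,1).
\]
Such a history exists.
By Lemma \ref{lem:code}, some $g$ has $c^t(g)=y$, and $g=Ly$ a.e.\ on some interval $(t,s)$; replace $g$ by $Ly$ from $s$ on.

Given $h\in H$, let $t_0:=0$.
If $t_\xi<1$, define the \emph{forecast} $f_\xi$ and the next time by
\[
f_\xi:=R\bigl(t_\xi,c^{t_\xi}(h)\bigr),\qquad
t_{\xi+1}:=\inf\bigl(\{s\in(t_\xi,1):h(s)\ne f_\xi(s)\}\cup\{1\}\bigr).
\]
At limit ordinals take suprema.
Since $h$ and $f_\xi$ have the same germ at $t_\xi$, we have $t_{\xi+1}>t_\xi$, and the sequence reaches $1$ at a countable ordinal.
Call $(t_\xi,t_{\xi+1}]\cap T$ \emph{phase $\xi$} of $h$.
Phases have the following properties.
\begin{itemize}
\item[(P1)] $h=f_\xi$ on $(t_\xi,t_{\xi+1})$.
\item[(P2)] Each $t\in T$ either lies in exactly one phase, or equals $t_\xi$ with $\xi$ zero or a limit ordinal.
\item[(P3)] The restriction of $h$ to $[0,t)$ determines the times $t_\xi<t$, their transcripts $c^{t_\xi}(h)$ and forecasts, and the phase, if any, that contains $t$.
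\item[(P4)] If $t=t_{\xi+1}<1$ and $h(t)=f_\xi(t)$, then $c^t(h)\ne c^t(f_\xi)$.
\end{itemize}
Properties (P1) and (P4) follow from the definition of $t_{\xi+1}$.
For (P2), consider the least $\zeta$ with $t_\zeta\ge t$.
For (P3), use induction on $\xi$: if $t_\xi<t$, the restriction determines the germ of $h$ at $t_\xi$, and hence $f_\xi$ and $\min\{t_{\xi+1},t\}$.

A \emph{rule} for player $i$ prescribes a letter at each position of player $i$ as a function of the letters at all earlier positions.
A transcript \emph{obeys} the rule if player $i$'s letters are the prescribed ones.
It \emph{eventually obeys} the rule if this is so at all but finitely many positions.

\begin{lemma}\label{lem:implementation}
For each $(t,h)$, let $\rho_i(t,h)$ be a rule for player $i$ that depends on $h$ only through its restriction to $[0,t)$.
Then there is $\sigma_i\in\Sigma_i^*$ with the following property.
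If $h$ is $t$-consistent with $\sigma_i$ and $\xi$ is a phase of $h$ with $t_{\xi+1}>t$, then $c^{t_\xi}(h)$ eventually obeys $\rho_i(t_\xi,h)$.
\end{lemma}
\begin{proof}
First modify the rules so that they do not interrupt a phase in progress.
Define $\tilde\rho_i(t,h)$ as follows.
\begin{itemize}
\item
Suppose that $t$ lies in phase $\xi$ and $h(t)=f_\xi(t)$.
At a position where all earlier letters agree with $c^t(f_\xi)$, prescribe the letter of $c^t(f_\xi)$.
At any other position, follow $\rho_i(t,h)$.
\item
In all other cases, let $\tilde\rho_i(t,h):=\rho_i(t,h)$.
\end{itemize}
By (P3), $\tilde\rho_i(t,h)$ depends on $h$ only through its restriction to $[0,t]$.
Say that player $i$ \emph{complies} in phase $\xi$ if $c^{t_\xi}(h)$ obeys $\tilde\rho_i(t_\xi,h)$.
Fix $a_i^0\in A_i$ and a map $\kappa_i:A_i\to A_i$ without fixed points.
Define
\[
\sigma_i(t,h):=
\begin{cases}
f_{\xi,i}(t)&\text{if $t$ lies in phase $\xi$ and $i$ complies in it,}\\
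\kappa_i(f_{\xi,i}(t))&\text{if $t$ lies in phase $\xi$ and $i$ does not comply in it,}\\
a_i^0&\text{if $t$ lies in no phase.}
\end{cases}
\]
By (P3), this is a strategy.
By (P1), for every $h$ and every $s\in(t_\xi,t_{\xi+1})$,
\begin{equation}\label{eq:comply}
h_i(s)=\sigma_i(s,h)\quad\Longleftrightarrow\quad\text{$i$ complies in phase $\xi$.}
\end{equation}

\smallskip\noindent\emph{The stated property.}
Let $h$ be $t$-consistent with $\sigma_i$, and let $t_{\xi+1}>t$.
By \eqref{eq:comply}, $c^{t_\xi}(h)$ obeys $\tilde\rho_i(t_\xi,h)$.
If this rule is given by the second case above, we are done.
Otherwise $\xi=\eta+1$ and $h(t_\xi)=f_\eta(t_\xi)$.
By (P4), $c^{t_\xi}(h)$ differs from $c^{t_\xi}(f_\eta)$ at some position.
After that position, $\tilde\rho_i(t_\xi,h)$ prescribes the same letters as $\rho_i(t_\xi,h)$.

\smallskip\noindent\emph{Axiom \ref{ax:trace}.}
We check the hypothesis of Lemma \ref{lem:continuation} for $J=\{i\}$.
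Given $(t,h)$, let $g=h$ on $[0,t)$, $g_{-i}=h_{-i}$ and $g_i(t)=\sigma_i(t,h)$.
These data determine the rule $\tilde\rho_i(t,g)$ and the other players' letters in $c^t(g)$.
The rule then determines player $i$'s letters recursively.
Since $c_i^t$ is onto, we can define $g_i$ on $(t,1)$ so that $c^t(g)$ obeys $\tilde\rho_i(t,g)$.

Consider the phases of $g$, and take $\xi$ with $t_\xi\le t<t_{\xi+1}$.
If $t=t_\xi$, player $i$ complies in phase $\xi$ by construction.
If $t>t_\xi$, he complies by \eqref{eq:comply} with $s=t$.
In either case, \eqref{eq:comply} gives $g_i(s)=\sigma_i(s,g)$ on $(t,t_{\xi+1})$, and the equation also holds at $t$.

\smallskip\noindent\emph{Axiom \ref{ax:sequential}.}
Let $h$ be $t$-consistent with $\sigma_i$.
We claim that $c^t(h)$ obeys $\tilde\rho_i(t,h)$.
If $t=t_\xi$ for some $\xi$, this follows from \eqref{eq:comply}.
Otherwise $t\in(t_\xi,t_{\xi+1})$ for some $\xi$.
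Then $h(t)=f_\xi(t)$ and $c^t(h)=c^t(f_\xi)$, and the claim follows from the first case in the definition of $\tilde\rho_i$.
Thus the transcripts of two $t$-consistent histories that are equal on $[0,t]$ obey the same rule.
They cannot differ for the first time at a position of player $i$.
\end{proof}

\section{Proof of Lemma \ref{lem:limit}}\label{app:limit}

\paragraph{The measure}
Let $\mathcal B$ be the Boolean algebra of sequences $B=(B_k)$ in which each $B_k$ is a union of $k$-cells.
It has cardinality $\cont$.
Let $\nu(B):=\ulim\lambda(B_k)$, which is finitely additive.

For $B$ with $\nu(B)>0$, let $K(B):=\{t\in T:\ulim\dist(t,B_k)=0\}$, a closed subset of $T$.
If $C\subset T\setminus K(B)$ is compact, a finite covering shows that $C\cap B_k=\emptyset$ for most $k$, and so $\lambda(C)\le1-\nu(B)$.
Hence $\lambda(K(B))\ge\nu(B)>0$, and $K(B)$ has cardinality $\cont$.
By transfinite recursion, choose pairwise distinct points $t_B\in K(B)$, one for each such $B$.
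Whenever $B_k\neq\emptyset$, choose $\theta_k(t_B)\in B_k$ within $\dist(t_B,B_k)+1/k$ of $t_B$.
In all remaining cases let $\theta_k(t):=t$.
Then $\ulim\theta_k(t)=t$ for every $t\in T$.

Let $\hat B:=\{t:\theta_k(t)\in B_k\text{ for most }k\}$.
The map $B\mapsto\hat B$ is a Boolean homomorphism, and $\nu(B)>0$ implies $t_B\in\hat B$.
Therefore $\mu(\hat B):=\nu(B)$ is a well-defined finitely additive probability on the algebra $\hat{\mathcal B}:=\{\hat B:B\in\mathcal B\}$.

To prove countable additivity, let $\hat B^1\supset\hat B^2\supset\cdots$ all have measure greater than some $\eta>0$.
By taking finite intersections, we may assume that $B_k^m$ decreases in $m$ for each $k$.
Put $B_k^0:=T$.
Let $m(k)$ be the largest $m\le k$ with $\lambda(B_k^m)\ge\eta$, and let $B_k:=B_k^{m(k)}$.
For each $m$, we have $m(k)\ge m$ for most $k$.
So $\hat B\subset\bigcap_m\hat B^m$.
Since $\nu(B)\ge\eta$, this intersection is nonempty, which proves countable additivity.

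By Carath\'eodory's theorem, $\mu$ extends to the $\sigma$-algebra $\mathcal F$ generated by $\hat{\mathcal B}$, and $|\mathcal F|\le\cont$.
For $s\in(0,1]$, let $C_k^s:=[0,\lfloor ks\rfloor/k)$.
Then $[0,s)\subset\hat C^s\subset[0,s]$ and $\mu(\hat C^s)=s$.
If $s_m$ increases strictly to $s$, then $[0,s)$ is the increasing union of the sets $\hat C^{s_m}$.
Thus $\mathcal F$ contains the Borel sets, and $\mu$ agrees with $\lambda$ on them.

\paragraph{Properties (a) and (c)}
Define $(L_iy_i)(t):=\ulim y_i^k(\theta_k(t))$.
Property (a) is clear.
Let $\psi^k$ be uniformly bounded real functions, each constant on $k$-cells, and let $\hat\psi(t):=\ulim\psi^k(\theta_k(t))$.
Then $\hat\psi$ is $\mathcal F$-measurable and
\begin{equation}\label{eq:integral}
\int\hat\psi\,d\mu=\ulim\int\psi^k\,d\lambda.
\end{equation}
When all $\psi^k$ take values in one finite set, this is the definition of $\mu$.
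The general case follows by uniform approximation.

Taking $\psi^k=\chi\circ y_i^k$ with $\chi\in C(A_i)$ shows that $L_iy_i$ is measurable.
Next take $\psi^k=\mathbf 1_{C_k^s}\langle v,\varphi(y^k)\rangle$ with $v\in E$.
Then $\hat\psi=\mathbf 1_{[0,s)}\langle v,\varphi(Ly)\rangle$ except possibly at $s$, and so $\langle v,Z_{Ly}(s)\rangle=\ulim\langle v,Z_{y^k}(s)\rangle$.
The limit $\ulim Z_{y^k}$ exists in the compact set $\mathcal Z$, and it must therefore be $Z_{Ly}$.

\paragraph{Property (b)}
Let $D(x,x'):=\int\dist(x(t),x'(t))\,d\mu(t)$ on $H_i$.
By \eqref{eq:integral}, $D(L_iz,L_iz')=\ulim D(z^k,z'^k)$ for $z,z'\in Y_i$.
The simple paths with level sets in $\hat{\mathcal B}$ lie in the range of $L_i$.
They are $D$-dense in $H_i$ because the algebra $\hat{\mathcal B}$ generates $\mathcal F$.
Given $x\in H_i$, choose $z_m\in Y_i$ with $D(L_iz_m,x)<2^{-m}$ for $m\ge1$.
Let $m(k)$ be the largest $m\le k$ such that $D(z_p^k,z_m^k)<2^{1-p}$ for all $p\le m$, and let $z^k:=z_{m(k)}^k$.
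For each $p$, we have $m(k)\ge p$ for most $k$.
Hence $D(L_iz_p,L_iz)\le2^{1-p}$ for all $p$, and $L_iz=x$ a.e.

\paragraph{The Borel version}
If $A_i$ is convex, compact and Euclidean, the $A_i$-valued members of $L^2(\lambda)$ form a weakly compact set.
Fix an $A_i$-valued Borel representative of each, and let $L_iy_i$ be the representative of the weak limit of $y_i^k$ along $\mathcal U$.
This gives (a), and it gives (c) for the identity map.
Every Borel path is the $L^2$ limit of its averages over $k$-cells, which gives (b).
\qed

\section{Proof of Lemma \ref{lem:code}}\label{app:code}

Call two paths in $H_i$ equivalent if they are equal a.e.\ on some nonempty interval $(t,s)$.
Let $Q$ be an equivalence class.
We count two sets.
\begin{itemize}
\item
The paths in $Q$ have exactly $\cont$ germs at $t$.
There are at most $\cont$ because $|\mathcal F|=\cont$ and $A_i$ is separable, so that $|H_i|\le\cont$.
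There are at least $\cont$ because a path in $Q$ can be changed arbitrarily along a sequence decreasing to $t$, and there are $\cont$ binary sequences modulo finite changes.
\item
Exactly $\cont$ members $y_i$ of $Y_i$ satisfy $L_iy_i\in Q$.
We have $|Y_i|=\cont$, and one such $y_i$ exists by Lemma \ref{lem:limit}(b).
By Lemma \ref{lem:limit}(a), it can be changed arbitrarily on an infinite set of $k$ outside $\mathcal U$.
\end{itemize}
For each $Q$, choose a bijection from the first set onto the second.
Let $c_i^t(x)$ be the image of the germ of $x$.
\qed

\section{Proof of Theorem \ref{thm:wellposed}}\label{app:wellposed}

Let $\sigma\in\Sigma^*$.

\paragraph{Existence}
We check the hypothesis of Lemma \ref{lem:continuation} for $J=N$.
Given $(t,h)$, let $H'$ be the set of histories that equal $h$ on $[0,t)$ and take the value $(\sigma_i(t,h))_{i\in N}$ at $t$.

Fix $i$ and $y_{-i}\in\prod_{j\ne i}Y_j$.
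Some member of $H'$ gives the other players the letters $y_{-i}$ at $t$.
Applying Axiom \ref{ax:trace} to it, we obtain $g\in H'$ that has these letters and is $t$-consistent with $\sigma_i$.
By Axiom \ref{ax:sequential}, $\Phi_i(y_{-i}):=c_i^t(g_i)$ does not depend on the choice of $g$.
By the same axiom, the letter of $\Phi_i(y_{-i})$ at any position depends only on the letters of $y_{-i}$ at earlier positions.
By recursion on positions, there is therefore $y\in Y$ with $y_i=\Phi_i(y_{-i})$ for all $i$.

Take $g\in H'$ with $c^t(g)=y$.
For each $i$, Axiom \ref{ax:trace} gives $g^{(i)}\in H'$ that is $t$-consistent with $\sigma_i$ and has $g^{(i)}_{-i}=g_{-i}$.
Then $c^t(g^{(i)})=y$, so $g^{(i)}$ and $g$ have the same germ at $t$.
As $N$ is finite, there is $t'>t$ such that every $g^{(i)}$ equals $g$ on $[0,t')$.
For $s\in[t,t')$,
\[
g_i(s)=g_i^{(i)}(s)=\sigma_i(s,g^{(i)})=\sigma_i(s,g).
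\]

\paragraph{Uniqueness}
Suppose that $g\ne g'$ are equal on $[0,t)$ and both $t$-consistent with $\sigma$.
Let $s\ge t$ be the infimum of the times at which they differ.
They are equal on $[0,s)$, and hence at $s$ by consistency.
By Axiom \ref{ax:sequential}, a first difference between $c^s(g)$ and $c^s(g')$ could belong to no player.
So $g$ and $g'$ have the same germ at $s$, which contradicts the definition of $s$.
\qed

\section{Proof of Theorem \ref{thm:existence}}\label{app:existence}

We use the following special case of the theorem of \citet{Harris1985}.
A perfect-information game with finitely many moves has a pure subgame-perfect equilibrium if each move is chosen from a fixed compact metric space and the payoffs are continuous on the product of these spaces.
Since $x\mapsto Z_x$ is continuous on $H^k\cong A^k$, each $\Gamma_k$ has a $0$-equilibrium.
It therefore suffices to prove the second assertion.
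Let $\tau^k$ be the given $\varepsilon_k$-equilibrium.

\paragraph{Witnesses}
A \emph{witness} for $(t,Z)\in T\times\mathcal Z$ is a sequence $(d_k,x^k)_{k\ge1}$ such that $x^k\in H^k$ is $d_k$-consistent with $\tau^k$ and
\[
\ulim d_k=t,\qquad\ulim Z_{x^k}=Z.
\]
Let $\mathcal W$ be the set of pairs that have a witness, and fix one witness for each pair.
Let $\mathcal W_k$ be the set of pairs $(d,Z_x)$ with $x$ being $d$-consistent with $\tau^k$.
Then $\mathcal W$ is the zero set of the $1$-Lipschitz function $\ulim\dist(\,\cdot\,,\mathcal W_k)$.
So $\mathcal W$ is closed in $T\times\mathcal Z$.

\paragraph{Plans}
For every $h\in H$ and $s\in T$, we define a \emph{plan} $P(s,h)\in\mathcal Z$ such that
\begin{equation}\label{eq:plan}
(s,P(s,h))\in\mathcal W,\qquad P(s,h)=Z_h\ \text{ on }[0,s].
\end{equation}
The plan will turn out to be the cumulative path of the equilibrium outcome in the subgame $(s,h)$.
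The definition is by recursion along the phases of $h$, and by (P2) it has three cases.

First, let $P(0,h):=\ulim Z_{\bar x^k}$.
This satisfies \eqref{eq:plan}.

Second, suppose that $P(t_\xi,h)$ has been defined.
Let $(d_k,x^k)$ be the fixed witness for $(t_\xi,P(t_\xi,h))$, and let $y:=c^{t_\xi}(h)$.
Introduce the following objects.
\begin{itemize}
\item $w^k\in H^k$ equals $x^k$ on $[0,d_k)$ and $y^k$ on $[d_k,1)$.
\item $d_k(s):=\max\{d_k,\lfloor ks\rfloor/k\}$ for $s$ in phase $\xi$, and $d_k(t_\xi):=d_k$.
\item $x_s^k\in H^k$ equals $w^k$ on $[0,d_k(s))$ and is $d_k(s)$-consistent with $\tau^k$.
\end{itemize}
For $s$ in phase $\xi$, let
\begin{equation}\label{eq:planinphase}
P(s,h):=\ulim Z_{x_s^k}.
\end{equation}
Since $x_{t_\xi}^k=x^k$, this formula also holds at $s=t_\xi$.
The sequence $(d_k(s),x_s^k)$ is a witness for $(s,P(s,h))$.
For the other half of \eqref{eq:plan}, note that
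\[
Z_{w^k}(r)=Z_{x^k}(r\wedge d_k)+Z_{y^k}(r\vee d_k)-Z_{y^k}(d_k).
\]
By Lemma \ref{lem:limit}(c) and \eqref{eq:plan} at $t_\xi$, the limit along $\mathcal U$ is
\[
Z_h(r\wedge t_\xi)+Z_{Ly}(r\vee t_\xi)-Z_{Ly}(t_\xi).
\]
By (P1), $h=Ly$ a.e.\ on $(t_\xi,t_{\xi+1})$, so this equals $Z_h(r)$ for $r\le t_{\xi+1}$.
Since $Z_{x_s^k}=Z_{w^k}$ on $[0,d_k(s)]$ and $\ulim d_k(s)=s$, we obtain $P(s,h)=Z_h$ on $[0,s]$.

Third, if $\xi$ is a limit ordinal and $t_\xi<1$, let
\begin{equation}\label{eq:planatlimit}
P(t_\xi,h):=\ulim P\bigl((1-1/k)t_\xi,h\bigr).
\end{equation}
Here \eqref{eq:plan} holds because $\mathcal W$ is closed and members of $\mathcal Z$ are continuous.

By (P3) and induction, $P(s,h)$ depends on $h$ only through its restriction to $[0,s)$.

\paragraph{Strategies}
Given $(t,h)$, let $(d_k,x^k)$ be the fixed witness for $(t,P(t,h))$.
Define the rule $\rho_i(t,h)$ at position $(k,l,i)$ as follows.
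If $l/k<d_k$, it prescribes $x_i^k(l/k)$.
Otherwise, form the partial play of $\Gamma_k$ that consists of $x^k$ before $d_k$, followed by the letters at the earlier positions $(k,l',j)$ with $l'/k\ge d_k$.
The rule prescribes the action of $\tau_i^k$ after this partial play.
Let $\sigma_i\in\Sigma_i^*$ be the strategy that Lemma \ref{lem:implementation} provides for these rules.

In the notation of phase $\xi$, that lemma has the following consequence.
\begin{itemize}
\item[($*$)]
If $h$ is $t$-consistent with $\sigma_i$ and $t_{\xi+1}>t$, then $w^k$ is $d_k$-consistent with $\tau_i^k$ for all large $k$.
\end{itemize}

\paragraph{Outcomes}
Let $h$ be $t$-consistent with $\sigma$.
In a phase with $t_{\xi+1}>t$, ($*$) gives $w^k=x^k$ for all large $k$, and hence $x_s^k=x^k$ for all $s$ in the phase.
By \eqref{eq:planinphase}, the plan is constant on $[t_\xi,t_{\xi+1}]\cap T$.
By \eqref{eq:planatlimit} and transfinite induction, $P(s,h)=P(t,h)$ for all $s\ge t$.
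For every history, \eqref{eq:plan} gives
\begin{equation}\label{eq:convergence}
\|P(s,h)-Z_h\|_\infty\le2M(1-s).
\end{equation}
Letting $s\to1$, we obtain
\begin{equation}\label{eq:onpath}
Z_h=P(t,h).
\end{equation}
In particular, $Z_{o(\sigma)}=\ulim Z_{\bar x^k}$.

\paragraph{Deviations}
Now let $h$ be $t$-consistent with $\sigma_{-j}$.
Consider a phase with $t_{\xi+1}>t$, and let $s\le s'$ in $[t_\xi,t_{\xi+1}]\cap T$.
Then $d_k\le d_k(s)\le d_k(s')$.
The plays $x_s^k$ and $x_{s'}^k$ are equal before $d_k(s)$, and the former is $d_k(s)$-consistent with $\tau^k$.
The latter follows $w^k$ until $d_k(s')$ and $\tau^k$ afterwards.
By ($*$), it is $d_k(s)$-consistent with $\tau_{-j}^k$ for all large $k$.
Hence $u_j(x_{s'}^k)\le u_j(x_s^k)+\varepsilon_k$ for all large $k$.
By \eqref{eq:planinphase} and the continuity of $U_j$,
\begin{equation}\label{eq:monotone}
U_j(P(s',h))\le U_j(P(s,h)).
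\end{equation}

It follows by induction on $\xi$ that $U_j(P(s',h))\le U_j(P(t,h))$ for all $s'\in T$ with $t\le s'\le t_\xi$.
To pass from $\xi$ to $\xi+1$, use \eqref{eq:monotone} with $s=\max\{t,t_\xi\}$.
At a limit ordinal with $t<t_\xi<1$, use \eqref{eq:planatlimit} and the continuity of $U_j$.
Letting $s'\to1$ and using \eqref{eq:convergence}, we obtain
\begin{equation}\label{eq:offpath}
u_j(h)\le U_j(P(t,h)).
\end{equation}

Finally, consider any subgame starting at $t$.
The outcome of $\sigma$ and the outcome of any deviation by player $j$ are equal on $[0,t)$, so they have the same plan at $t$.
By \eqref{eq:onpath} and \eqref{eq:offpath}, the deviation is not profitable.
\qed

\section{Proof of Theorem \ref{thm:characterization}}\label{app:characterization}

Theorem \ref{thm:wellposed} and Proposition \ref{prop:weaker} show that (a) implies (b).
Theorem \ref{thm:existence} shows that (c) implies (a).
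Clearly (c) implies (d).
Two implications remain.

\paragraph{From (b) to (c)}
Let $\sigma$ be as in (b), and fix $k$.
To each play $x\in H^k$ we attach \emph{guides} $g^0,\dots,g^k\in H$.
The guide $g^l$ depends only on $x$ before $l/k$, and for $l<k$ it is $(l/k)$-consistent with $\sigma$.
Let $g^0:=o(\sigma)$.
Given $g^l$, let $\delta_i^l$ be the $E_i$-component of $Z_x(l/k)-Z_{g^l}(l/k)$.
Define $\tau_i$ to prescribe in cell $l$ an action $a_i^l$ that minimizes $\langle\delta_i^l,\varphi_i(\cdot)\rangle$, with ties broken in a fixed way.
The tuple $\tau$ is simultaneous.

Let $J$ be the set of players with $x_i(l/k)\ne a_i^l$.
The next guide $g^{l+1}$ equals $g^l$ before $l/k$.
During cell $l$, each $i\in J$ plays the constant action $x_i(l/k)$, and the others follow $\sigma$.
After cell $l$, everyone follows $\sigma$.
This history is well-defined because the space is well-posed and contains the constant strategies.
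If $J=\emptyset$, then $g^{l+1}=g^l$.

For $i\in J$, we have $\delta_i^{l+1}=\delta_i^l$.
For $i\notin J$, we have $\delta_i^{l+1}=\delta_i^l+v$, where $v$ is the integral of $\varphi_i(a_i^l)-\varphi_i(g_i^{l+1}(s))$ over cell $l$.
Here $\langle\delta_i^l,v\rangle\le0$ and $\|v\|\le2M/k$.
In both cases $\|\delta_i^{l+1}\|^2\le\|\delta_i^l\|^2+4M^2/k^2$.
Since $g^k=g^l$ before $l/k$, every play $x$ satisfies
\begin{equation}\label{eq:guide}
\|Z_x-Z_{g^k}\|_\infty\le\eta_k:=2M\sqrt{n/k}+2M/k.
\end{equation}

Let $x$ be $(l/k)$-consistent with $\tau$.
Its last guide is then $g^l$.
Let $x'$ equal $x$ before $l/k$ and be $(l/k)$-consistent with $\tau_{-i}$.
Its last guide $g'$ equals $g^l$ before $l/k$ and is $(l/k)$-consistent with $\sigma_{-i}$.
So $g'$ is the outcome of an open-loop deviation by player $i$ in the subgame $(l/k,g^l)$, and $u_i(g')\le u_i(g^l)$.
Let $\omega$ be a common modulus of continuity of the $U_i$.
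By \eqref{eq:guide}, $u_i(x')\le u_i(x)+2\omega(\eta_k)$.
Thus $\tau$ is a simultaneous $2\omega(\eta_k)$-equilibrium.
Its play has last guide $o(\sigma)$, so the cumulative path of that play is within $\eta_k$ of $Z$.

\paragraph{From (d) to (c)}
Choose a free ultrafilter that contains the infinite set of $k$ in (d), and repeat the construction of Section \ref{sec:results} with it.
For the remaining $k$, use any $0$-equilibrium of $\Gamma_k$.
Theorem \ref{thm:existence} gives (a) for the new space, and the implications already proved give (c).
Statement (c) involves neither the ultrafilter nor $\mu$.
\qed

\section{Proof of Proposition \ref{prop:weaker}}\label{app:weaker}

Under initial uniqueness, two histories as in Axiom \ref{ax:sequential} give player $i$ the same germ at $t$.
Their transcripts then agree at all positions of player $i$, so the axiom holds.

Open-loop strategies are clearly traceable, and grid strategies are traceable by recursion over the cells.
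For both kinds, the past before $t$ determines the prescribed actions on some interval $[t,s)$, which gives initial uniqueness.

Finally, let $\sigma_i$ satisfy Kawamori's axioms on $A^T$.
Its restriction inherits initial uniqueness.
Given $t$ and $h\in H$, let $g\in A^T$ be the history provided by traceability.
By well-orderedness, $[t,1)$ splits into countably many intervals on which $g_i$ is constant.
Hence $g\in H$, and the restriction satisfies Axiom \ref{ax:trace}.
\qed

\section{Proof of Proposition \ref{prop:necessity}}\label{app:necessity}

\paragraph{Part (a)}
By symmetry, take $i=1$.
Let player 1 play $1$ in a $k$-cell if the integral of $h_1-h_2$ up to the start of the cell is negative, and $0$ otherwise.
This grid strategy keeps the integral in $[-1/k,1/k]$, whatever player 2 does.
Hence $\Delta(o(\sigma))=0$ at a Nash equilibrium $\sigma$ for $G_1$.
Since player 2 has no profitable deviation, $\Delta(o(\sigma_1,\sigma_2'))=0$ for all $\sigma_2'\in S_2$.

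For $a\in\{0,1\}$, let $h^a$ be the outcome of $\sigma_1$ against the constant action $a$.
Then $\int h_1^a\,d\mu=a$, so $h_1^a=a$ a.e.
The histories $h^0$ and $h^1$ violate initial uniqueness at $t=0$.

\paragraph{Part (b)}
Let $\sigma$ and $h^a$ be as in part (a), and let $\tilde\sigma$ be a Nash equilibrium for $G_2$.
Let $g^a$ be the outcome of $\tilde\sigma_2$ against the constant action $a$.
The three histories $h^a$, $g^a$ and $(h_1^a,g_2^a)$ all equal $(a,a)$ a.e.
Suppose that neither $\sigma_1$ nor $\tilde\sigma_2$ distinguishes pasts that are equal a.e.
Then $(h_1^a,g_2^a)$ is $0$-consistent with $(\sigma_1,\tilde\sigma_2)$ for both values of $a$.
This contradicts well-posedness.

\paragraph{Part (c)}
Fix $p\ge1$.
Let player 1 play $0$ before time $2^{-p}$ and, on each $I_m$ with $m<p$, the fractional part of $\alpha_{m+1}+\frac12\beta_{m+1}$.
This grid strategy guarantees $\Theta\le2^{-p}$.
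As in part (a), $\sigma_1$ therefore achieves $\Theta=0$ against every strategy in $S_2$.
Let $h^b$ be its outcome against the open-loop strategy given by $b$, and write $\alpha_m(b)$ for the corresponding averages.
For all $m\ge0$,
\begin{equation}\label{eq:parity}
\alpha_0(b)\equiv\alpha_{m+1}(b)+\tfrac12(b_1+\dots+b_{m+1})\pmod 1.
\end{equation}

Let $b^{(m)}$ be $b$ with coordinate $m\ge1$ changed.
The open-loop strategies given by $b$ and $b^{(m)}$ agree before $t:=2^{-m-1}$.
So the outcome of $\sigma_1$ against $b^{(m)}$ in the subgame $(t,h^b)$ is $0$-consistent with these two strategies.
By uniqueness it is $h^{b^{(m)}}$, which therefore equals $h^b$ before $t$.
In particular, $\alpha_{m+1}(b^{(m)})=\alpha_{m+1}(b)$.
By \eqref{eq:parity},
\[
|\alpha_0(b^{(m)})-\alpha_0(b)|=\tfrac12\qquad\text{for all $b$ and all $m\ge1$.}
\]
A bounded measurable function of $b$ is an $L^1$ limit of functions of finitely many coordinates, and the map $b\mapsto b^{(m)}$ preserves the measure.
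If $\alpha_0$ were measurable, the expectation of the left side would thus tend to $0$ as $m\to\infty$.
This is a contradiction.
\qed

\section{Proof of Proposition \ref{prop:grid}}\label{app:grid}

For every $(t,h)$, let $\rho_i(t,h)$ be the rule that, at position $(k,l,i)$, applies $\tau_i^k$ to the earlier letters with the same $k$.
Let $\sigma_i$ be the strategy constructed from these rules in the proof of Lemma \ref{lem:implementation}.
It depends only on $(\tau_i^k)_{k\ge1}$.

Let $h$ take the value $(a_i^0)_{i\in N}$ at time $0$ and equal $R(0,x)$ on $(0,1)$.
Then $c^0(h)=x$, and $h$ has the single phase $(0,1)$.
Time $0$ lies in no phase, so $\tilde\rho_i(0,h)=\rho_i(0,h)$, and $x$ obeys this rule for every $i$.
By \eqref{eq:comply}, $h$ is $0$-consistent with $\sigma$.
Hence $o(\sigma)=h$, which equals $Lx$ a.e.
\qed

\newpage
\end{document}
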